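# Optimal Committees of Peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee of $k$ out of $n$ voters decides $m$ binary issues, and each voter pays one unit for every decision she opposes. Meir, Sandomirskiy and Tennenholtz proved that a uniformly random committee voting by majority approximates the optimal social cost within a factor of about $1+3.639/\sqrt k$. We show that its ratio is $1+c_*\sqrt{1/k-1/n}+O(1/k)$, where $c_*=0.3399\ldots$

We then find the asymptotically best rule in their class, in which the committee and its voting procedure are chosen from the distances between voters and issues are decided one at a time. In the worst case over $n$, the optimal ratio is $1$ for $m\le k$ and
$$1+c_*\sqrt{\tfrac1k-\tfrac1m}+o\big(\tfrac1{\sqrt k}\big)$$
for $m>k$, uniformly in $m$. Plain sortition is therefore asymptotically optimal exactly when $m/k\to\infty$.

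If all voters must have the same chance of a seat, the optimal ratio for $m\ge2$ is $1+\Theta\big(\sqrt{\min(m,k)}/k\big)$. A uniformly random committee attains it, using voting weights that may be negative.

## 1 Introduction

How much does a society lose by handing its decisions to $k$ of its members? How much of that loss can be avoided if it is known who tends to agree with whom?

Meir, Sandomirskiy and Tennenholtz [2021], henceforth MST, posed these questions for binary issues. They measure a committee rule by the worst-case ratio of its expected social cost to the cost of holding a referendum on every issue. Their main theorem concerns $k$-sortition, which draws the committee uniformly and lets it vote by majority. Its ratio is at most $1+6e^{-1/2}/\sqrt k\approx1+3.639/\sqrt k$. For large populations it is at least $1+(0.317-o(1))/\sqrt k$.

MST also consider rules that know the pairwise distances between voters and decide issue by issue. They prove that no such rule beats sortition when there are $m=n!$ issues. At the other extreme, they show that delegation helps if the issues are i.i.d. and $k$ is much larger than $(2m)^m$. Their results do not cover, for instance, a hundred representatives facing two hundred issues. This paper determines the leading term of the optimal ratio for every number of issues, with no assumption on preferences.

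### 1.1 Our results

Let $\Phi$ be the standard normal distribution function, and put
$$c_*=2\max_{t>0}\,t\,\Phi(-t)=0.3399\ldots$$
The maximum is attained at $t_*\approx0.752$.

We first make the theorem of MST sharp. For all $k\le n$ and all $m$, the ratio of $k$-sortition is $1+c_*\sqrt{1/k-1/n}+O(1/k)$ (Theorem 2).

Our main result is that distances allow the number of voters in this formula to be replaced by the number of issues, and that this is best possible. We give a weighted majority rule, *reduced sortition*, whose ratio is $1$ if $k\ge\min(n,m)$ and is otherwise at most
$$1+c_*\sqrt{\frac1k-\frac1{\min(n,m)}}+O\Big(\frac1k\Big)$$
(Theorem 3). No distance-based rule with issue-wise vote improves on this by more than $o(1/\sqrt k)$ when $n\le m$, when $m$ divides $n$, or when $n/m\to\infty$ (Theorem 5). In particular, reduced sortition is asymptotically optimal in the worst case over $n$.

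Reduced sortition gives voters unequal chances of a seat. We show that the rate $1/\sqrt k$ can also be beaten with the uniform lottery whenever $m=o(k)$: suitable real weights give the ratio $1+O(\sqrt m/k)$. For $2\le m\le k$ and worst-case $n$, this is the optimal order among distance-based rules with equal chances (Theorem 4).

**Structure of the paper.** Section 2 recalls the model. Section 3 treats sortition, Section 4 presents the two new rules, and Section 5 gives the matching lower bound. Section 6 lists limitations and open questions. The main text outlines the arguments, and Appendices A, B and C contain the complete proofs.

### 1.2 Related literature

The model, the class of rules and the use of equidistant profiles for lower bounds are due to MST. We quote their results from the arXiv version. Other work bounds the size of an unweighted panel needed to approximate a median in various metric spaces [Anagnostides et al., 2022; Caragiannis et al., 2024; Brustle et al., 2025; Carmel et al., 2026]. Those results concern orders of magnitude, and the panel size for accuracy $\varepsilon$ scales at least as $\varepsilon^{-2}$. The number $c_*/2\approx0.17$ is familiar from statistics as the minimax regret for choosing the sign of a normal mean [Tetenov, 2012].

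**Weighted samples.** Our rules are assembled from classical tools. Carathéodory's theorem is a standard way to compress a data set while keeping its mean [Maalouf et al., 2019]. The lottery we use is the rejective sampling of Hájek [1964], who proved its asymptotic normality. We combine it with the weights of Horvitz and Thompson [1952] and with capped probabilities as in Fearnhead and Clifford [2003]. The rule in Theorem 4 is close in spirit to calibration in surveys [Deville and Särndal, 1992].

Tinarrage [2026] finds the best dimension-dependent constant in the Euclidean approximate Carathéodory theorem. That result is a geometric relative of ours. A committee, however, needs only the sign of each coordinate and may use any nonlinear procedure, so our lower bound requires a different argument.

**Designs.** The hard profiles start from Hadamard matrices of square order with column sums of constant modulus [Goethals and Seidel, 1970] and from the composition of designs due to Shrikhande and Raghavarao [1963].

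## 2 The model

We use the model of MST with alternatives labelled $\pm1$. A *profile* is a matrix $Y\in\{\pm1\}^{n\times m}$ whose row $y_i$ lists the preferences of voter $i$. With $d$ the Hamming distance, an outcome $z\in\{\pm1\}^m$ has social cost $\mathrm{SC}(z)=\sum_i d(y_i,z)$.

**Definition 1 (committee rules).** A *$k$-committee rule* maps a profile to a random pair $(C,h)$. Here $C\subseteq[n]$ has $k$ members, and $h$ is a possibly randomized map from their preferences to an outcome.

- The rule is *distance-based* if, for given $n$ and $m$, the law of $(C,h)$ depends only on the distances $d(y_i,y_{i'})$.
- It has *issue-wise vote* if, given $(C,h)$, the law of each $z_j$ depends only on $j$ and on the members' preferences on issue $j$.

We write $\mathcal G_k$ for the class of rules with both properties.

**Definition 2 (approximation ratio).** For a rule $g$,
$$\mathrm{AR}_{n,m}(g)=\max_Y\frac{\mathbb E\,\mathrm{SC}(g(Y))}{\min_z\mathrm{SC}(z)},\qquad \mathrm{AR}_m(g)=\sup_{n\ge k}\mathrm{AR}_{n,m}(g),$$
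with $0/0=1$ and $a/0=\infty$ for $a>0$.

**Distances and linear relations.** The Gram matrix $G=YY^{\top}$ has entries $m-2d(y_i,y_{i'})$, so knowing the distances is the same as knowing $G$. Since $b^\top Gb=\|Y^\top b\|^2$,
$$\textstyle\sum_i b_iy_i=0\iff Gb=0.\tag{1}$$
Distances therefore reveal every linear relation among the voters.

**The cost of an error.** Let $\Sigma_j=\sum_i y_{ij}$. The cost on issue $j$ exceeds its minimum by $(|\Sigma_j|-z_j\Sigma_j)/2$. Suppose the minority on this issue is a fraction $p\in(0,\frac12)$ of the voters and prevails with probability $\mathrm{err}$. The ratio on this issue is then
$$1+\frac{1-2p}{p}\cdot\mathrm{err}.\tag{2}$$
Both decisions are optimal on a tied issue, and all the rules we construct respect unanimity. For these rules, an upper bound on (2) is thus an upper bound on $\mathrm{AR}_{n,m}$.

Constants in $O(\cdot)$ are absolute unless we say otherwise.

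## 3 Random committees lose about $0.34/\sqrt k$

We analyze sortition from a weighted population, since the next section needs this generality.

**Definition 3 ($w$-sortition).** Let $w$ be a probability vector on $[n]$ with $r$ nonzero entries.

- If $r\le k$, seat these $r$ voters with weights $w_i$ and fill the other seats with voters of weight zero.
- If $r>k$, choose $\lambda$ so that the numbers $\rho_i=\min(1,\lambda w_i)$ sum to $k$. Select each voter $i$ independently with probability $\rho_i$, and repeat the whole draw until exactly $k$ are selected. Member $i$ gets weight $w_i/\rho_i$.

Each issue is decided by weighted majority, with ties broken by a fair coin.

Uniform $w$ gives ordinary sortition, denoted $k\text{-SORT}$.

**Lemma 1.** *Let $r>k$ and let $S\subseteq[n]$ have $w(S)=p\in(0,\frac12)$. Let $\mathrm{err}$ be the probability that members from $S$ hold at least half of the committee's weight. Then*
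$$\frac{1-2p}{p}\cdot\mathrm{err}\le c_*\sqrt{\frac1k-\frac1r}+O\Big(\frac1k\Big).$$

**Theorem 2.** *For all $k\le n$ and all $m$,*
$$\mathrm{AR}_{n,m}(k\text{-SORT})=1+c_*\sqrt{\frac1k-\frac1n}+O\Big(\frac1k\Big).$$
*Moreover, $\mathrm{AR}_{n,m}(k\text{-SORT})\le1+\frac1{\sqrt k-1}$ for every $k\ge2$.*

*Proof sketch of Lemma 1 and Theorem 2 (see Appendix A).* The committee's weighted margin is nearly normal around the true margin $\mu=1-2p$. The approximating law has standard deviation at most $\sigma=\sqrt{1/k-1/r}$. Near a tie, the excess in (2) is therefore at most about $2\mu\,\Phi(-\mu/\sigma)\le c_*\sigma$. Uniform weights and $\mu\approx t_*\sigma$ give equality. ∎

The explicit bound improves on that of MST for every $k\ge2$. For $k=1000$ their bound is about $1.115$ and ours is about $1.033$, while $1+c_*/\sqrt k\approx1.011$.

## 4 Weights help until the issues far outnumber the seats

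MST show that delegating to the nearest member has ratio at least $9/8$ when the number of issues is unbounded. We derive the weights from the linear relations (1) instead.

**Definition 4 ($k\text{-rSORT}$: reduced sortition).** Using $G$ alone, find an optimal vertex $a$ of the linear program
$$\text{minimize }\textstyle\sum_i a_i\quad\text{subject to}\quad a\ge0,\quad Ga=\tfrac1nG\mathbf 1.$$
Run $w$-sortition with $w=a/\sum_i a_i$. If $a=0$, take $w$ uniform.

This rule belongs to $\mathcal G_k$ and has nonnegative weights.

**Theorem 3.** *Let $N=\min(n,m)$. If $k\ge N$, then $\mathrm{AR}_{n,m}(k\text{-rSORT})=1$. If $k<N$, then*
$$\mathrm{AR}_{n,m}(k\text{-rSORT})\le1+c_*\sqrt{\frac1k-\frac1N}+O\Big(\frac1k\Big).$$
*The rule runs in expected polynomial time.*

*Proof sketch (see Appendix B).* The program replaces the population by at most $N$ weighted voters, among whom every strict majority is at least as large as before. Lemma 1 then applies with $r\le N$. ∎

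For example, with $m=2k$ issues and a large population, the leading term drops from $0.34/\sqrt k$ to about $0.24/\sqrt k$.

Say that a rule gives *equal chances* if, on every profile, it seats each voter with probability $k/n$. The next rule has this property because it keeps the uniform lottery.

**Definition 5 ($k\text{-cSORT}$: calibrated sortition).** Draw $k$ voters uniformly without replacement. Let $C_1$ be the first $k_1=\lfloor k/2\rfloor$ of them, and let $C_2$ be the other $k_2$. Let $U$ be the set of voters $i$ with $y_i\notin\mathrm{span}\{y_c:c\in C_1\}$. For $i\notin U$, use (1) to write $y_i=\sum_{c\in C_1}\gamma_{ic}y_c$. The weights are:

- $\sum_{i\notin U}\gamma_{ic}$ for $c\in C_1$;
- $(n-k_1)/k_2$ for $c\in C_2\cap U$;
- zero for the remaining members.

If more than three quarters of the members agree on an issue, their alternative is adopted. Otherwise the sign of the weighted sum of votes decides, with ties broken by a fair coin.

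By (1), this rule also belongs to $\mathcal G_k$. The weights in $C_1$ may be negative.

**Theorem 4.** *For all $k\le n$ and all $m$,*
$$\mathrm{AR}_{n,m}(k\text{-cSORT})\le1+\frac{64\sqrt m}{k}.$$
*Conversely, for $m\ge2$, every distance-based $k$-committee rule $g$ with equal chances, issue-wise or not, satisfies*
$$\mathrm{AR}_m(g)\ge1+\frac{\sqrt{\min(m,k)}}{130\,k}.$$

*Proof sketch (see Appendix B).* The first half of the committee reproduces exactly the votes of everyone outside $U$. In expectation, $U$ is at most a $2m/k$ fraction of the population. The second half estimates only the contribution of $U$, so the normalized margin has variance $O(m/k^2)$. For the converse, every issue is made to hinge on a few mutually orthogonal voters, most of whom are not seated. ∎

**Corollary 1.** For $m\ge2$, the best value of $\mathrm{AR}_m$ among rules in $\mathcal G_k$ with equal chances is $1+\Theta\big(\sqrt{\min(m,k)}/k\big)$. This order is attained by $k\text{-cSORT}$ for $m\le k$ and by $k\text{-SORT}$ for $m>k$.

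## 5 Optimality of reduced sortition

We now show that the bound of Theorem 3 is sharp, including its constant.

**Theorem 5.** *There is a sequence $\varepsilon_k\to0$ with the following property. Let $N=\min(n,m)\ge k$ and $\theta=\frac Nn\lfloor\frac nN\rfloor$. Then every $g\in\mathcal G_k$ satisfies*
$$\mathrm{AR}_{n,m}(g)\ge1+\theta\,c_*\sqrt{\frac1k-\frac1N}-\frac{\varepsilon_k}{\sqrt k}.$$

The factor $\theta$ always exceeds $\frac12$. It equals $1$ if $n\le m$ or if $m$ divides $n$, and it tends to $1$ as $n/m\to\infty$. Theorems 2, 3 and 5 together give the following.

**Corollary 2 (the optimal ratio).** As $k\to\infty$, uniformly in $m\ge k$,
$$\inf_{g\in\mathcal G_k}\mathrm{AR}_m(g)=1+c_*\sqrt{\frac1k-\frac1m}+o\Big(\frac1{\sqrt k}\Big).$$
Reduced sortition attains this value up to the error term. Plain sortition does so if and only if $m/k\to\infty$.

MST make distances uninformative by creating one issue for each permutation of the voters. To match Theorem 3, we can afford only $1+o(1)$ issues per voter. The next lemma shows that this is enough. Call a law on sign vectors *symmetric* if it is invariant under permuting the coordinates and under negating the vector.

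**Lemma 6.** *Fix $\beta>0$ and $\delta\in(0,1)$. For every large enough $N$ there are an integer $n'\in[(1-\delta)N,N]$ and a random matrix $Y'\in\{\pm1\}^{n'\times N}$ such that:*

1. *$Y'Y'^\top$ is deterministic;*
2. *for at least $(1-\delta)N$ indices $j$, the law of column $j$ is within total variation distance $\delta$ of a symmetric law $\nu_j$;*
3. *under each such $\nu_j$, the absolute value of the coordinate sum lies between $(\beta-\delta)\sqrt N$ and $(\beta+\delta)\sqrt N$ with probability at least $1-\delta$.*

*Proof sketch (see Appendix C).* From Hadamard matrices and an affine plane we build a nearly square profile in which most margins have the required size. Its distances reveal only a partition of the voters into a bounded number of blocks. We then add $O(\sqrt N)$ decoy issues that imitate the traces of many other partitions, so that the distances do not show which partition is the real one. ∎

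*Proof sketch of Theorem 5 (see Appendix C).* On this random profile, the pair $(C,h)$ is independent of the preferences. On a typical issue, the committee therefore does essentially no better than a uniform sample of $k$ out of about $N$ voters. We tune $\beta$ to the worst margin for such a sample. ∎

## 6 Discussion

For issue-wise committees and worst-case $n$, knowing the distances is worth as much as shrinking the population to $m$ voters.

The new rules need exact distances, and we do not claim that they are strategyproof. Plain sortition needs no such information and is strategyproof. By Corollary 2, these advantages come at almost no cost once $m$ is a large multiple of $k$.

Three questions remain open. First, we do not know whether the factor $\theta$ in Theorem 5 is needed. Second, we do not know whether Theorem 4 holds with nonnegative weights. Third, our sharp lower bound uses issue-wise voting. Without that restriction, we show only that for $m\ge4k$ the optimal coefficient of $1/\sqrt k$ is asymptotically between $0.199$ and $c_*$ (see the remark in Appendix B).

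## References

- I. Anagnostides, D. Fotakis, P. Patsilinakos. Sampling and optimal preference elicitation in simple mechanisms. arXiv:2208.11787, 2022.
- A. Bikelis. Estimates of the remainder term in the central limit theorem. *Litovsk. Mat. Sb.* 6, 1966.
- J. Brustle, S. Fioravanti, T. Ponitka, J. Vollen. The panel complexity of sortition: Is 12 angry men enough? arXiv:2504.20508, 2025.
- I. Caragiannis, E. Micha, J. Peters. Can a few decide for many? The metric distortion of sortition. arXiv:2406.02400, 2024.
- A. Carmel, R. Krauthgamer, N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.
- J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1964.
- J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 1992.
- P. Fearnhead, P. Clifford. On-line inference for hidden Markov models via particle filters. *J. R. Stat. Soc. B* 65, 2003.
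- J.-M. Goethals, J. J. Seidel. Strongly regular graphs derived from combinatorial designs. *Canad. J. Math.* 22, 1970.
- J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1964.
- D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47, 1952.
- A. Maalouf, I. Jubran, D. Feldman. Fast and accurate least-mean-squares solvers. *NeurIPS*, 2019.
- R. Meir, F. Sandomirskiy, M. Tennenholtz. Representative committees of peers. *J. Artif. Intell. Res.* 71:401–429, 2021. arXiv:2006.07837.
- J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory A* 77:279–303, 1997.
- S. S. Shrikhande, D. Raghavarao. A method of construction of incomplete block designs. *Sankhyā A* 25, 1963.
- A. Tetenov. Statistical treatment choice based on asymmetric minimax regret criteria. *J. Econometrics* 166, 2012.
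- R. Tinarrage. Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854, 2026.

## A Proofs for Section 3

We use three published facts about a sum $W$ of independent Bernoulli variables with mean $\mu$ and variance $u>0$.

- **(F1)** Platonov's local limit theorem (see Pitman [1997]): for every integer $l$,
$$\mathbb P(W=l)=(2\pi u)^{-1/2}e^{-(l-\mu)^2/(2u)}+O(1/u).$$
- **(F2)** The nonuniform Berry–Esseen bound [Bikelis, 1966]: for $t>0$,
$$\mathbb P(W-\mu\ge t)=\Phi(-t/\sqrt u)+O\big(\Gamma/(\sqrt u+t)^3\big),$$
where $\Gamma$ is the sum of the third absolute central moments. Since $\Gamma\le u$, the error is $O(1/t)$.
- **(F3)** If $\mu$ is an integer, then it is a mode of $W$ [Darroch, 1964]. Chebyshev's inequality then gives $\mathbb P(W=\mu)\ge\frac{3}{4(4\sqrt u+1)}$.

**Lemma 7.** *Let $I_i$ be independent Bernoulli variables whose means $\rho_i$ sum to an integer $k$. Let $\mathbb P^*$ denote probability conditional on $\sum_iI_i=k$. For a set $S$ of indices put*
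$$\xi=\sum_{i\in S}(I_i-\rho_i),\qquad v_S=\sum_{i\in S}\rho_i(1-\rho_i),\qquad v=\sum_i\rho_i(1-\rho_i).$$
*Assume $v>0$ and let $s=\sqrt{v_S(v-v_S)/v}$. Then for every $x>0$,*
$$\text{(a)}\quad\mathbb P^*(\xi\ge x)=O(v_S/x^2),\qquad\qquad\text{(b)}\quad\mathbb P^*(\xi\ge x)=\Phi(-x/s)+O(1/x).$$
*Part (b) also holds for $\mathbb P^*(\xi>x)$. If $s=0$, read $\Phi(-x/s)$ as $0$.*

*Proof.* If $s=0$, then $\xi=0$ under $\mathbb P^*$, so assume $s>0$. The variable $\xi'=-\sum_{i\notin S}(I_i-\rho_i)$ is a centered Bernoulli sum independent of $\xi$. Both variables take values in the same coset of $\mathbb Z$, and the conditioning event is $\xi=\xi'$.

Rename the two variables $\eta,\eta'$ so that their variances satisfy $u\le u'$. Then $u\le v_S$ and $u'\ge v/2$, and
$$\mathbb P^*(\xi\ge x)=\mathbb E\big[R(\eta)\mathbf 1_{\eta\ge x}\big],\qquad R(t)=\frac{\mathbb P(\eta'=t)}{\mathbb P(\sum_iI_i=k)}.$$
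Note also that $\mathbb P(\eta\ge x)\le\min(u/x^2,\sqrt u/x)$.

If $v\le1$, then $R\le7$ by (F3). This proves (a). It also proves (b), because both $\mathbb P^*(\xi\ge x)$ and $\Phi(-x/s)$ are $O(1/x)$.

Let $v>1$, and put $\psi(t)=\sqrt{v/u'}\,e^{-t^2/(2u')}\le\sqrt2$. By (F1), the numerator of $R(t)$ differs from $\psi(t)$ times the denominator by $O(1/v)$. By (F3), the denominator is at least $3/(20\sqrt v)$. Hence $R=\psi+O(v^{-1/2})$ on the values of $\eta$. In particular $R=O(1)$, which proves (a).

For (b), replacing $R$ by $\psi$ costs $O(v^{-1/2})\sqrt u/x=O(1/x)$. The function $\psi\mathbf 1_{[x,\infty)}$ vanishes below $x$ and has total variation at most $2\sqrt2$. By (F2) and integration by parts, replacing $\eta$ by an $\mathcal N(0,u)$ variable costs another $O(1/x)$. Finally, $\psi$ times the $\mathcal N(0,u)$ density is the centered normal density with variance $uu'/v=s^2$. This proves (b). The version with strict inequality follows by taking right limits in $x$. ∎

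**Proof of Lemma 1.** Since $k=\sum_i\rho_i\le\lambda\sum_iw_i$, we have $\lambda\ge k$. Let $I_i$ indicate that voter $i$ is seated. For each $i$ in the support of $w$, either $w_i/\rho_i=1/\lambda$ or $I_i=\rho_i=1$. In both cases
$$I_iw_i/\rho_i=w_i+(I_i-\rho_i)/\lambda.$$
The committee therefore has total weight $1$, and its members from $S$ have weight $p+\xi/\lambda$. So $\mathrm{err}=\mathbb P^*(\xi\ge x)$ with $x=\lambda(\frac12-p)$. Write
$$\frac{1-2p}p=2(1-2p)+\frac{(1-2p)^2}p=\frac{4x}\lambda+\frac{4x^2}{\lambda^2p}.$$
Use Lemma 7(b) with the first term. Use Lemma 7(a) and $v_S\le\lambda p$ with the second. This gives
$$\frac{1-2p}p\,\mathrm{err}\le\frac4\lambda\,x\,\Phi(-x/s)+O\Big(\frac1\lambda\Big)\le\frac{2c_*s}k+O\Big(\frac1k\Big).$$
To finish, note that $2s\le\sqrt v$ and that $v=k-\sum_i\rho_i^2\le k-k^2/r$. ∎

**Proof of Theorem 2.** The case $k=n$ is trivial. For $k<n$, the asymptotic upper bound follows from (2) and Lemma 1 with uniform $w$.

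*The lower bound.* We may assume $k\ge4$. Take $m$ copies of one issue with minority share $p$. In Lemma 7, let $\rho_i=k/n$, so that $v=k(1-k/n)$.

The possible values of $x=k(\frac12-p)$ are spaced $k/n\le1$ apart, and $t_*\sqrt v/2+1<k/2$. So we can choose $p\in(0,\frac12)$ with $0<x-t_*\sqrt v/2\le1$. Then
$$s=\tfrac12\sqrt{v(1-4x^2/k^2)}=\tfrac12\sqrt v+O(1).$$
The function $(x,s)\mapsto x\Phi(-x/s)$ has bounded partial derivatives for $x,s>0$, so $x\Phi(-x/s)=c_*\sqrt v/4+O(1)$. By Lemma 7(b),
$$\frac{1-2p}p\,\mathrm{err}\ge\frac{4x}k\,\mathbb P^*(\xi>x)=\frac{c_*\sqrt v}k+O\Big(\frac1k\Big).$$

*The explicit bound.* Put $\mu=1-2p$ and $b=1/\sqrt k$. The minority's share of the seats has mean $p$ and variance at most $b^2(1-\mu^2)/4$. Cantelli's inequality gives
$$\frac{1-2p}p\,\mathrm{err}\le\frac{2\mu}{1-\mu}\cdot\frac{b^2(1-\mu^2)}{b^2(1-\mu^2)+\mu^2}=\frac{2b^2\mu(1+\mu)}{b^2+(1-b^2)\mu^2}\le\frac b{1-b}.$$
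The last inequality rearranges to $(b-(1-b)\mu)^2\ge0$. ∎

## B Proofs for Section 4

**Proof of Theorem 3.** The vector $\mathbf 1/n$ is feasible and the objective is nonnegative. So an optimal vertex $a$ exists, and $\alpha=\sum_ia_i\le1$. A vertex has $r\le\operatorname{rank}G\le N$ nonzero entries. By (1), $\sum_ia_iy_i=\frac1n\sum_iy_i$. If $a=0$, then every issue is tied and every outcome is optimal.

Let $a\ne0$. Consider an issue whose minority $S$ has share $p<\frac12$, and put $p'=w(S)$. Then $1-2p'=(1-2p)/\alpha$, so $p'\le p$. If $r\le k$ or $p'=0$, the minority never prevails. Otherwise $\frac{1-2p}p\le\frac{1-2p'}{p'}$, and Lemma 1 with $r\le N$ gives the required bound on (2).

An optimal vertex can be found in polynomial time. By (F3), the draw is repeated $O(\sqrt k)$ times in expectation. ∎

**Proof of Theorem 4.**

*The upper bound.* Fix an issue $j$ with minority share $p\in(0,\frac12)$. The weighted sum of votes is
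$$\hat\Sigma_j=\sum_{i\notin U}y_{ij}+\frac{n-k_1}{k_2}\sum_{c\in C_2\cap U}y_{cj}.$$
Given $C_1$, the set $C_2$ is a uniform sample from the remaining $n-k_1$ voters, who include all of $U$. So $\hat\Sigma_j$ has conditional mean $\Sigma_j$ and conditional variance at most $\frac{n^2}{k_2}\cdot\frac{|U|}{n-k_1}$.

The expectation of $|U|/(n-k_1)$ is the probability that the $(k_1+1)$-st vector drawn lies outside the span of the first $k_1$. In any list of vectors in $\mathbb R^m$, at most $m$ lie outside the span of the others. By exchangeability, this probability is at most $m/(k_1+1)$. Since $k_2$ and $k_1+1$ are both at least $k/2$,
$$\mathbb E|\hat\Sigma_j-\Sigma_j|\le2n\sqrt m/k.\tag{3}$$

Let $\hat p$ be the minority's share of the seats. It has mean $p$ and variance at most $p/k$.

If $p\le\frac18$, an error requires $\hat p\ge\frac14$. By Chebyshev's inequality, $\mathrm{err}\le64p/k$.

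If $p>\frac18$, an error requires $\hat p>\frac34$ or $|\hat\Sigma_j-\Sigma_j|\ge(1-2p)n$. The first event has probability at most $16p/k$. By (3), the second has probability at most $2\sqrt m/((1-2p)k)$. Hence $\frac{1-2p}p\,\mathrm{err}\le(16+16\sqrt m)/k$.

In both cases (2) is at most $1+64\sqrt m/k$.

*The lower bound.* Let $L$ be the largest power of two not exceeding $\min(m,k+1)$, and put $\ell=L-1$. Then $L\ge2$ and $\min(m,k)/4\le\ell\le k$. Let $b_1,\dots,b_L$ be the rows of a Hadamard matrix of order $L$, that is, pairwise orthogonal vectors in $\{\pm1\}^L$.

Take $n=\ell+4k\le5k$ voters. On the first $L$ issues, voter $i\le\ell$ has preferences $\zeta_ib_i$, where the $\zeta_i$ are independent uniform signs. Of the other voters, $2k$ have preferences $b_L$ and $2k$ have $-b_L$. All voters prefer $+1$ on the remaining issues.

The distances do not depend on $\zeta$, so $(C,h)$ is independent of $\zeta$. Let $T=C\cap[\ell]$. Equal chances give $\mathbb E|T|\le\ell/4$. For $j\le L$, the margin $\Sigma_j$ is a sum of $\ell$ independent uniform signs, and the committee sees only those indexed by $T$. Therefore
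$$\mathbb E[z_j\Sigma_j]\le\mathbb E\sqrt{|T|}\le\frac{\sqrt\ell}2.$$
By Hölder's inequality,
$$\mathbb E|\Sigma_j|\ge\frac{(\mathbb E\Sigma_j^2)^{3/2}}{(\mathbb E\Sigma_j^4)^{1/2}}\ge\sqrt{\frac\ell3}.$$
The expected excess cost is thus at least $\frac L2(3^{-1/2}-\frac12)\sqrt\ell$. The optimal cost never exceeds $Ln/2$. It follows that
$$\mathrm{AR}_m(g)-1\ge\Big(\frac1{\sqrt3}-\frac12\Big)\frac{\sqrt\ell}{5k}\ge\frac{\sqrt{\min(m,k)}}{130\,k}.\qquad∎$$

**Remark (arbitrary distance-based rules).** Let $m\ge4k$. Choose a Hadamard order $L\le4k$ with $L\sim4k$, which exists by (H1) below. Take just $L$ voters, with preferences $\zeta_ib_i$ on the first $L$ issues and $+1$ on the rest. Write $S_l$ for a sum of $l$ independent uniform signs. The same argument shows that every distance-based $k$-committee rule satisfies
$$\mathrm{AR}_m\ge1+\frac{\mathbb E|S_L|-\mathbb E|S_k|}L=1+\frac{1-o(1)}{\sqrt{8\pi k}}.$$

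## C Proofs for Section 5

We need two facts about Hadamard matrices. Below, $J$ denotes an all-ones matrix.

**(H1)** *For every $\varepsilon\in(0,1)$ and all large $t$, the interval $[(1-\varepsilon)t,t]$ contains a Hadamard order.*

Indeed, Kronecker products give all the orders $2^i12^j$, and the multiples of the irrational number $\log_212$ are dense modulo $1$.

**(H2)** *If $u$ and $L\ge2$ are Hadamard orders, there is a Hadamard matrix $H_{u,L}$ of order $u^2L$ in which a fraction at least $1-1/L$ of the columns have sum $\pm2u$.* We call these columns *good*.

To prove this, let $H$ be Hadamard of order $u$ and define $R_{(a,b),(c,d)}=H_{ab}H_{ad}H_{cb}$. The rows of $R$ are orthogonal, and column $(c,d)$ sums to $\sum_bH_{cb}\sum_aH_{ab}H_{ad}=uH_{cd}$. Next take a Hadamard matrix of order $L$ whose first column is all ones, and negate one row. In the resulting matrix $F$, every column except possibly the first has sum $\pm2$. Put $H_{u,L}=R\otimes F$.

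**Proof of Lemma 6.** Let $\varepsilon>0$ be small in terms of $\beta$ and $\delta$. In this proof, "bounded" means bounded independently of $N$.

*Parameters.* By (H1), we can fix a large power of two $a$ and a Hadamard order $L\ge1/\varepsilon$ with $|4a/\sqrt L-\beta|\le\varepsilon$. Fix $t_0$ such that (H1) holds for all $t\ge t_0$.

For large $N$, let $q$ be the power of two for which $t=\sqrt{(1-\varepsilon)N/L}\,/q$ lies in $[t_0,2t_0)$. Choose a Hadamard order $u\in[(1-\varepsilon)t,t]$, and put $\ell=u^2L$ and $M=\ell q^2$. Then $\ell$ is bounded, $q\to\infty$, and
$$(1-\varepsilon)^3N\le M\le(1-\varepsilon)N.$$

*Step 1: a nearly square matrix with the right margins.* Let $A=H_{a,\,q/a^2}$. It has order $q$, and we index its rows by the field $\mathbb F_q$. Let $\Omega$ consist of $q+1$ pairwise nonproportional nonzero linear forms on $\mathbb F_q^2$. Define a $q^2\times q(q+1)$ matrix by
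$$B_{x,(\omega,j)}=A_{\omega(x),\,j},\qquad x\in\mathbb F_q^2,\ \omega\in\Omega,\ j\in[q].$$
Two distinct points agree under exactly one form in $\Omega$, so $BB^\top=q^2I+qJ$. Each form takes every value $q$ times. Hence a column of $B$ that comes from a good column of $A$ has sum $\pm2aq$, and we call it good as well.

Let $E=H_{u,L}$ and $Z=E\otimes B$. The matrix $Z$ has $M$ rows, grouped into $\ell$ blocks of size $q^2$, and it has $M+q\ell$ columns. Its Gram matrix is
$$ZZ^\top=MI+q\,(EE^\top\otimes J).\tag{4}$$
Call a column of $Z$ good if both of its factors are good. For large $N$ there are at least $(1-\varepsilon)^2M$ good columns. Each has sum $\pm2aq$ in every block and total sum $\pm4auq=\pm(4a/\sqrt L)\sqrt M$.

*Step 2: subsampling.* Independently in each block, keep a uniformly random ordered sample of $b=\lfloor(1-\varepsilon)q^2\rfloor$ distinct rows. Then multiply the whole matrix by a uniform sign. Call the result $Z'$. It has $n'=\ell b$ rows. Let $V=E\otimes\mathbf 1_b$, a fixed $n'\times\ell$ sign matrix. By (4),
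$$Z'Z'^\top=MI+qVV^\top.\tag{5}$$

Consider a good column. Given the global sign, its blocks are independent. Each block is distributed as the first $b$ entries of a uniform vector in $\{\pm1\}^{q^2}$ with a prescribed sum $\sigma=\pm2aq$. With respect to the uniform law on $\{\pm1\}^b$, the block has density
$$y\ \mapsto\ \frac{\mathbb P\big(S_{q^2-b}=\sigma-\sum_iy_i\big)}{\mathbb P(S_{q^2}=\sigma)}.$$
The numerator is at most $(\varepsilon q^2)^{-1/2}$. By Stirling's formula, the denominator is $(1+o(1))\sqrt{2/\pi}\,e^{-2a^2}/q$. There are boundedly many blocks, so the whole column has density at most some bounded $K$ with respect to the uniform law on $\{\pm1\}^{n'}$.

Because of the global sign, the law of a good column depends only on its factor from $E$. So at most $\ell$ different densities occur, and each is invariant under negation.

Given the global sign, the sum of a good column has mean
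$$\pm\frac b{q^2}\cdot\frac{4a}{\sqrt L}\sqrt M=\pm\big(\beta+O_\beta(\varepsilon)\big)\sqrt N.$$
Its variance equals that of the sum of the deleted entries, which is at most $\ell(q^2-b)\le2\varepsilon N$. By Chebyshev's inequality, for small $\varepsilon$ the sum is concentrated as in property 3.

*Step 3: hiding the blocks.* Let $\varphi$ be one of the at most $\ell$ densities, and let $\bar\varphi$ be its average over all permutations of the coordinates. Then $\bar\varphi$ defines a symmetric law with the same distribution of the coordinate sum.

Put $T=\lceil\ell K/\delta^2\rceil$, which is bounded. Let $P_1,\dots,P_T$ be independent uniform $n'\times n'$ permutation matrices. As in Maurey's sampling argument, independence gives, in $L^2$ of the uniform law,
$$\mathbb E\Big\|\frac1T\sum_{i=1}^T\varphi\circ P_i^{-1}-\bar\varphi\Big\|_2^2\le\frac{\|\varphi\|_2^2}T\le\frac KT.$$
Summing over the densities shows that some choice of $P_1,\dots,P_T$ makes all these norms at most $\delta$. Fix such a choice.

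Draw $\tau$ uniformly from $[T]$, independently of $Z'$. Form $Y'$ by placing side by side:

- the matrix $P_\tau Z'$;
- $q$ copies of $P_iV$ for each $i\ne\tau$;
- $N-M-q\ell T$ all-ones columns.

The last number is nonnegative for large $N$, because $N-M\ge\varepsilon N$, $q\le\sqrt N$, and $\ell T$ is bounded. The matrix $Y'$ has exactly $N$ columns. By (5),
$$Y'Y'^\top=MI+q\sum_{i=1}^TP_iVV^\top P_i^\top+(N-M-q\ell T)\,J.$$
This does not depend on $\tau$ or $Z'$, which proves property 1.

A good column of $P_\tau Z'$ has density $\frac1T\sum_i\varphi\circ P_i^{-1}$. This is within $\delta$ of $\bar\varphi$ in $L^2$, and hence in total variation. For large $N$, both $n'$ and the number of good columns are at least $(1-\varepsilon)^5N\ge(1-\delta)N$. Properties 2 and 3 follow. ∎

**Proof of Theorem 5.** We first prove the following claim. Consider a sequence of tuples $(k,n,m,g)$ with $k\to\infty$ and $g\in\mathcal G_k$. Let $N\le\min(n,m)$ be any integers with $k/N\to f\in(0,1)$, and put $\kappa=\lfloor n/N\rfloor$ and $\theta=\kappa N/n$. Then
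$$\liminf\ \frac{\sqrt k}\theta\big(\mathrm{AR}_{n,m}(g)-1\big)\ge c_*\sqrt{1-f}.\tag{6}$$
In the proof of (6), constants in $O(\delta)$ may depend on $f$.

*The profile.* Apply Lemma 6 with $\beta=t_*\sqrt{(1-f)/f}$ and a small $\delta>0$. Then $n'>k$ for large $k$. Create $\kappa$ voters for each row of $Y'$. Give the remaining $n-\kappa n'$ voters, alternately, the first row of $Y'$ and its negative. Add $m-N$ issues on which everyone prefers $+1$.

The Gram matrix of this profile is deterministic, so $(C,h)$ is independent of $Y'$. Condition on $(C,h)$. Since the vote is issue-wise, each $z_j$ with $j\le N$ is a randomized function of a fixed set of at most $k$ entries of column $j$ of $Y'$. Enlarge this set to exactly $k$ entries. If the column has sum $\Sigma'_j$, then the population's margin satisfies $|\Sigma_j-\kappa\Sigma_j'|\le1$.

*One issue.* Suppose first that the column has exactly the symmetric law $\nu_j$. Condition on $|\Sigma_j'|=\sigma$, where $|\sigma/\sqrt N-\beta|\le\delta$. The column is then uniform among the vectors with sum $\pm\sigma$.

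Suppose the $k$ observed entries have sum $\sigma'$. The posterior probabilities of $\Sigma'_j=\pm\sigma$ are proportional to the numbers of vectors in $\{\pm1\}^{n'-k}$ with sums $\pm\sigma-\sigma'$. By unimodality of the binomial coefficients, the sign of $\sigma'$ is an optimal guess for the sign of $\Sigma_j'$.

Any guess therefore errs at least as often as a minority of size $(n'-\sigma)/2$ holds a strict majority in a uniform sample of size $k$. Apply Lemma 7(b) with
$$\rho_i=\frac k{n'},\qquad x=\frac{k\sigma}{2n'},\qquad s^2=\Big(\frac14-o(1)\Big)k\Big(1-\frac k{n'}\Big).$$
Here $x\to\infty$, and
$$\frac xs=(1+o(1))\frac\sigma{\sqrt{n'}}\sqrt{\frac k{n'-k}}=t_*+O(\delta)+o(1).$$
So the error probability is at least $\Phi(-t_*)-O(\delta)-o(1)$.

Removing the conditioning and passing from $\nu_j$ to the true law of the column loses at most $2\delta$. Hence, with probability at least $\Phi(-t_*)-O(\delta)-o(1)$, we have both $z_j\Sigma_j'<0$ and $|\Sigma'_j|\ge(\beta-\delta)\sqrt N$. On this event, the excess cost on issue $j$ is at least $\kappa(\beta-\delta)\sqrt N-1$.

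*Summing over the issues.* This estimate holds for at least $(1-\delta)N$ issues, and the excess on the others is nonnegative. Every realized profile has optimal cost at most $nN/2$. Therefore
$$\mathrm{AR}_{n,m}(g)-1\ge\frac{2\kappa\sqrt N}n\big(\beta\,\Phi(-t_*)-O(\delta)-o(1)\big)=\frac\theta{\sqrt N}\Big(c_*\sqrt{\frac{1-f}f}-O(\delta)-o(1)\Big).$$
Multiply by $\sqrt k/\theta$, let $k\to\infty$, and then let $\delta\to0$. This proves (6).

*Uniformity.* Suppose the theorem fails. Then there are $\varepsilon>0$ and a sequence with $k\to\infty$ such that, for $N=\min(n,m)$,
$$\sqrt k\,\big(\mathrm{AR}_{n,m}(g)-1\big)<\theta c_*\sqrt{1-k/N}-\varepsilon.$$
Pass to a subsequence with $k/N\to f\in[0,1]$. The case $f=1$ contradicts $\mathrm{AR}_{n,m}\ge1$. The case $0<f<1$ contradicts (6).

If $f=0$, apply (6) with $Dk$ in place of $N$, where $D$ is a large fixed integer. The corresponding factor $\theta$ tends to $1$ because $n/(Dk)\to\infty$. So the left-hand side above has lower limit at least $c_*\sqrt{1-1/D}>c_*-\varepsilon$, which is again a contradiction. ∎
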